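# The Factorial Cost of Extending Guarantees from Cubes to Conditional Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a probability measure on $[0,1]^d$ is estimated with error at most $\varepsilon$ on every axis-parallel cube contained in $[0,1]^d$. We show that the largest error which can then occur on the intersection of two such cubes, relative to $\varepsilon$, grows as $d^{\Theta(d)}$. For signed measures, an explicit example gives the lower bound $d!/(3\cdot 2^d)$, and we prove the upper bound $d^{Kd}$ with an absolute constant $K$. This determines, up to a constant in the exponent, how well the convex hull approach of Grünewälder (2018) can work for cubes. We derive corresponding bounds for σ-algebras generated by finitely many cubes and for conditional probabilities. The lower bounds concern what follows from accuracy on cubes alone. They are not lower bounds on the error of the empirical measure.

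## 1 Introduction

Conditioning involves combinations of events. Even if $A$ and $B$ belong to a simple family $\mathcal C$, the conditional probability $P(A|B)$ depends on $A\cap B$, which usually does not. Kolmogorov's conditional probability depends on a whole σ-algebra. An estimate of $P$ that is certified only on $\mathcal C$, such as a fitted model or a synthetic data set, therefore comes with a guarantee for conditioning only if the certificate extends to these further sets.

Grünewälder (2018, Sec. 2.3) proposes a general way to obtain such extensions. If the indicator of a set lies in $\lambda\operatorname{sco}\mathcal C$, where $\operatorname{sco}\mathcal C$ is the symmetric convex hull of the indicators of $\mathcal C$, then the error on this set is at most $\lambda$ times the uniform error on $\mathcal C$. A union of $m$ disjoint members of $\mathcal C$ needs only $\lambda=m$, and it is remarked there that disjointness can be dropped. The running example of that paper is the family of cubes, either in $\mathbb R^d$ or inside $[0,1]^d$.

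We determine the radius that this approach needs for cubes inside $[0,1]^d$. For the union or intersection of just two cubes it is $d^{\Theta(d)}$ in the worst case, even after taking the closure of the hull. Read as a statement about the hull, the remark on disjointness therefore fails by a factorial factor. The rate $n^{-1/2}$ that it asserts for the empirical measure remains true, since unions of $m$ cubes form a VC-class.

The two versions of the running example behave differently. In $\mathbb R^d$ a closed orthant is an increasing union of cubes, and inclusion–exclusion bounds the error on any box by $2^d$ times the error on cubes. Our lower bound shows that no exponential factor suffices once the cubes have to stay inside $[0,1]^d$.

The example is easy to describe. For $x\in\mathbb R^d$ with $z(x)$ zero coordinates, let

$$
F(x)=\begin{cases} z(x)! & \text{if the non-zero coordinates of $x$ have pairwise irrational ratios,}\\ 0&\text{otherwise.}\end{cases}\tag{1}
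$$

The alternating sum of $F$ over the vertices of any cube is at most $2^{d-1}$ in absolute value. Over a generic box with a vertex at the origin, its absolute value is the number of derangements of $d$ objects. We turn $F$ into a smooth density with nearly the same behavior. The larger part of the work is to show that no example is worse than $d^{O(d)}$.

**Comparison.** Three lines of work are close to ours.

1. In discrepancy theory, Ruzsa (1993) showed that in the plane the discrepancy over rectangles is at most a constant times the discrepancy over squares. Drmota (1996) obtained mean-square comparisons in higher dimensions; see Brandolini et al. (2023) for more recent lower bounds for cubes. These results treat the dimension as fixed. We study how the best uniform constant grows with $d$, and we know of no earlier superexponential lower bound or upper bound of order $d^{O(d)}$.
2. Irrational ratios appear as an obstruction in the theorem of Dehn (1903), which says that a rectangle tiled by finitely many squares has commensurable sides. The usual proof uses an unbounded additive function of rectangles, and so gives no bound for measures. The function (1) can be seen as a bounded, approximate substitute.
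3. For the empirical measure, Grünewälder (2018, Prop. 3.2) proves the rate $n^{\alpha-1/2}$ when the density is bounded below and one conditions on sets of volume at least $n^{-\alpha}$. Balsubramani et al. (2019) obtain faster rates on small sets from VC-classes by using the sample points inside the conditioning set. For $d\ge6$ we show that no improvement of the rate can follow from uniform accuracy on cubes alone.

**Contribution.** Our results are the following.

1. Every box whose side lengths have pairwise irrational ratios needs a hull of radius at least $d!/(3\cdot2^d)$ (Proposition 2.1).
2. A closed hull of radius $d^{Kd}$ contains every box in $[0,1]^d$ (Proposition 2.2).
3. For σ-algebras generated by $m\ge2$ cubes, the worst-case radius lies between $\frac13(dm/30)^{d/3}$ and $(dm)^{Kd}$ (Proposition 2.3).
4. The factor $d^{\Theta(d)}$ also governs the passage from cubes to conditional probabilities, even for smooth densities close to the uniform one (Propositions 3.1 and 3.2).

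### 1.1 Preliminaries

Throughout, $d\ge2$, $\mathbb X=[0,1]^d$, and $\mathcal C$ consists of the empty set and the closed cubes $[x,x+h\mathbf 1]\subseteq\mathbb X$. A *box* is a product of $d$ intervals, each of which may or may not contain its endpoints. For a finite signed Borel measure $\nu$ on $\mathbb X$ we write $\|\nu\|_{\mathcal C}=\sup_{B\in\mathcal C}|\nu(B)|$. The *radius* of a Borel set $A\subseteq\mathbb X$ is

$$
\gamma(A)=\sup\{|\nu(A)|:\ \|\nu\|_{\mathcal C}\le1\}.
$$

If $\chi_A\in\lambda\operatorname{sco}\mathcal C$ then $\gamma(A)\le\lambda$. By the bipolar theorem, $\gamma(A)\le\lambda$ holds exactly when $\chi_A$ lies in the closure of $\lambda\operatorname{sco}\mathcal C$ in the weak topology induced by finite signed measures. We put

$$
\lambda_d=\frac{d!}{3\cdot2^d}=d^{(1-o(1))d}.
$$

The letter $K$ denotes an absolute constant, which may differ between statements.

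## 2 Cubes and the Sets They Generate

An intersection of cubes is a box, so we start with the radius of a box. We then pass to σ-algebras.

### 2.1 A Lower Bound for Intersections

**Proposition 2.1** (Proof in Appendix A)**.** *Let $a_1,\dots,a_d>0$ have pairwise irrational ratios. There is a bounded smooth function $g$ on $\mathbb R^d$ such that $|\int_B g|\le1$ for every axis-parallel cube $B\subset\mathbb R^d$, and*

$$
\int_{[0,a_1]\times\dots\times[0,a_d]}g\ \ge\ \lambda_d .
$$

*In particular, every box $A\subseteq\mathbb X$ with these side lengths has $\gamma(A)\ge\lambda_d$.*

The bound applies to almost every box, whatever its size or position.

### 2.2 An Upper Bound for Intersections

**Proposition 2.2** (Proof in Appendix B)**.** *Every box $A\subseteq\mathbb X$ has $\gamma(A)\le d^{Kd}$.*

The proof works with Fourier transforms. Intervals of length $h$ do not see a frequency $\xi$ for which $\xi h$ is a non-zero integer. We therefore split the box into product functions, and for each of them we find one side length $h$ whose blind frequencies are negligible in all $d$ coordinates. The splitting follows an adaptive search for $h$ which needs only $O(\log d)$ bits of information about each coordinate. This is the source of the exponent $d\log d$.

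**Corollary 2.1** (Proof in Appendix C)**.** *We have*

$$
\lambda_d\le\sup_{A,B\in\mathcal C}\gamma(A\cap B)\le d^{Kd}
\qquad\text{and}\qquad
\lambda_d-2\le\sup_{A,B\in\mathcal C}\gamma(A\cup B)\le d^{Kd}.
$$

### 2.3 Extension to σ-Algebras

Let $\gamma_{d,m}$ be the supremum of $\gamma(A)$ over all $B_1,\dots,B_m\in\mathcal C$ and $A\in\sigma(B_1,\dots,B_m)$.

**Proposition 2.3** (Proof in Appendix C)**.** *For all $d,m\ge2$,*

$$
\tfrac13\,(dm/30)^{d/3}\ \le\ \gamma_{d,m}\ \le\ (dm)^{Kd}.
$$

Thus $\log\gamma_{d,m}$ is of order $d\log(dm)$ whenever $dm$ is large, with no restriction on the relative size of $d$ and $m$.

## 3 Conditioning

Let $P$ and $Q$ be probability measures on $\mathbb X$. We regard $Q$ as an estimate of $P$ about which only $\|Q-P\|_{\mathcal C}$ is known.

### 3.1 Elementary Conditional Probabilities

The plug-in estimate is $Q(A|B)=Q(A\cap B)/Q(B)$, with value $0$ if $Q(B)=0$.

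**Proposition 3.1** (Proof in Appendix C)**.** *For $A,B\in\mathcal C$ with $P(B)>0$,*

$$
|Q(A|B)-P(A|B)|\le d^{Kd}\,\frac{\|Q-P\|_{\mathcal C}}{P(B)}.
$$

*Furthermore, let $P$ be Lebesgue measure, $d\ge6$ and $\alpha\in(0,1/2)$. For all sufficiently large $n$ there are a probability measure $Q_n$ with a smooth density between $1/2$ and $3/2$, and cubes $A_n,B_n\in\mathcal C$ of volume $n^{-\alpha}$, such that*

$$
\|Q_n-P\|_{\mathcal C}\le n^{-1/2}
\qquad\text{and}\qquad
|Q_n(A_n|B_n)-P(A_n|B_n)|\ge\frac{\lambda_d-3}{2}\,n^{\alpha-1/2}.
$$

If $P$ has a density that is bounded below, the first part extends the rate $n^{\alpha-1/2}$ for cubes from the empirical measure to every estimator that is $n^{-1/2}$-accurate on $\mathcal C$. The second part shows that, in this generality, neither the rate nor the factorial growth of the constant can be improved.

### 3.2 Kolmogorov's Conditional Probability

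For a finite σ-algebra $\mathcal G$ let $Q(A|\mathcal G)=\sum_E Q(A|E)\chi_E$, where $E$ runs over the atoms of $\mathcal G$.

**Proposition 3.2** (Proof in Appendix C)**.** *If $\mathcal G$ is generated by $m\ge1$ members of $\mathcal C$, then*

$$
\sup_{A\in\mathcal C}\|Q(A|\mathcal G)-P(A|\mathcal G)\|_{\mathcal L^1(P)}\le(dm)^{Kd}\,\|Q-P\|_{\mathcal C}.
$$

*Furthermore, for $d\ge6$ the factor on the right cannot be replaced by a number smaller than $(\lambda_d-3)/2$, even if $m=1$ and $P$ is Lebesgue measure.*

The upper bound needs no assumption on $P$ or on the probabilities of the atoms.

## 4 Discussion

Guarantees on cubes extend to conditional probabilities at a cost of $d^{\Theta(d)}$. For the empirical measure this cost is avoidable, because boxes have VC-dimension $2d$ and can be controlled directly. In high dimension, an estimate that is meant for conditioning should therefore be certified on the intersections themselves.

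Our two bounds agree only up to the constant in the exponent. The lower bound has exponent $(1-o(1))d$, while our $K$ is large and we have not optimized it. We do not know whether the largest radius of a box is $d^{(1+o(1))d}$. We also do not address whether the plug-in rates for i.i.d. samples are minimax optimal.

## References

A. Balsubramani, S. Dasgupta, Y. Freund, and S. Moran. An adaptive nearest neighbor rule for classification. In *Advances in Neural Information Processing Systems*, 2019.

P. Borwein, T. Erdélyi, and G. Kós. Littlewood-type problems on [0,1]. *Proceedings of the London Mathematical Society*, 79:22–46, 1999.

L. Brandolini, B. Gariboldi, G. Gigante, and A. Monguzzi. On a discrete approach to lower bounds in discrepancy theory. arXiv:2312.10668, 2023.

M. Dehn. Über Zerlegung von Rechtecken in Rechtecke. *Mathematische Annalen*, 57:314–332, 1903.

M. Drmota. Irregularities of distributions with respect to polytopes. *Mathematika*, 43:108–119, 1996.

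S. Grünewälder. Plug-in estimators for conditional expectations and probabilities. In *International Conference on Artificial Intelligence and Statistics*, PMLR 84, 2018.

I. Z. Ruzsa. The discrepancy of rectangles and squares. *Grazer Mathematische Berichte*, 318:135–140, 1993.

R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

## A Proof of the Lower Bound

For a function $F$ on $\mathbb R^d$, the *increment* over $[a,b]$ is $\int F\,d\bigotimes_i(\delta_{b_i}-\delta_{a_i})$, the alternating sum over the vertices.

The function (1) is constant almost everywhere, so it cannot be smoothed directly. We first replace its exact relations by approximate ones and average over many tolerances.

**The construction.** Let $J=4d^2\,d!$ and $n_j=2^{2^j}$. Let $w_{j+1}=2n_jw_j$, where $w_1>0$ is chosen below. At level $j$, call a real number $y$ *null* if $|y|\le w_j$. Write $y\sim y'$ if

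$$
|py-qy'|\le w_j\quad\text{for some non-zero integers }p,q\text{ with }|p|,|q|\le n_j .
$$

Let $F_j(x)=0$ if there are two non-null coordinates $x_i\sim x_l$ with $i\ne l$. Otherwise let $F_j(x)=z!$, where $z$ is the number of null coordinates. Put $F=J^{-1}\sum_{j=1}^JF_j$. This is a Borel function with values in $[0,d!]$.

**Increments over cubes.** Fix a cube $[x,x+h\mathbf 1]$, and let $Y$ consist of the $2d+1$ numbers $h$, $x_i$ and $x_i+h$. Call level $j$ *stable* if nullity and the relation $\sim$ on $Y$ are the same at levels $j$ and $j+1$. Both can only grow with $j$. Hence at most $(2d+1)+\binom{2d+1}2\le4d^2$ levels are unstable.

Fix a stable level $j$. We make two observations.

First, $\sim$ is an equivalence relation on $Y$. Indeed, $|py-qy'|\le w_j$ and $|p'y'-q'y''|\le w_j$ imply $|pp'y-qq'y''|\le2n_jw_j$. So $y\sim y''$ at level $j+1$, and by stability at level $j$.

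Second, call $y\in Y$ *aligned* if it is null or $y\sim h$. Equivalently, $|py-qh|\le w_j$ for some integers $p\ne0$ and $q$ of absolute value at most $n_j$. Since

$$
p(x_i+h)-(q+p)h=px_i-qh
$$

and $2n_j\le n_{j+1}$, stability shows that $x_i$ is aligned if and only if $x_i+h$ is.

Let $I$ be the set of indices $i$ for which $x_i$ is aligned, and let $y$ be a vertex of the cube. Its coordinates outside $I$ are non-null. Any two non-null coordinates in $I$ are related by $\sim$, and none of them is related to a coordinate outside $I$. Let $H(y)\in\{0,1\}$ indicate that the coordinates outside $I$ are pairwise unrelated.

Suppose that $\ell=|I|\ge1$. Then $F_j(y)$ equals $\ell!\,H(y)$, $(\ell-1)!\,H(y)$ or $0$, according as $y$ has none, one or more non-null coordinates in $I$. In other words,

$$
F_j(y)=(\ell-1)!\,H(y)\sum_{i\in I}\chi\{y_l\text{ is null for all }l\in I\setminus\{i\}\}.
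$$

The $i$-th term does not depend on $y_i$, so the increment of $F_j$ over the cube is zero. If $I$ is empty, then $F_j=H$ on the vertices, and the increment is at most $2^{d-1}$ in absolute value.

At an unstable level the increment is at most $2^{d-1}d!$ in absolute value. Averaging over $j$, the increment of $F$ over any cube has absolute value at most

$$
2^{d-1}\bigl(1+4d^2\,d!/J\bigr)=2^d .
$$

**The increment over the box.** Choose $w_1$ so small that $a_i>w_J$ and $|pa_i-qa_l|>w_J$ for all $i\ne l$ and all non-zero integers $p,q$ with $|p|,|q|\le n_J$. This is possible because the ratios are irrational. In a neighborhood of a vertex of $[0,a]$ with $k$ non-zero coordinates, every $F_j$ then equals $(d-k)!$. Up to sign, the increment of $F$ over $[0,a]$ is

$$
\sum_{k=0}^d(-1)^k\binom dk(d-k)!=d!\sum_{k=0}^d\frac{(-1)^k}{k!}\ \ge\ \frac{d!}3 .
$$

**Smoothing.** Let $\tilde F$ be the convolution of $F$ with a smooth probability density, supported so close to $0$ that the values at the vertices of $[0,a]$ do not change. An increment of $\tilde F$ over a cube is an average of increments of $F$ over cubes. The function $\partial_1\cdots\partial_d\tilde F$ is bounded and smooth, and its integral over a box is the increment of $\tilde F$. Hence $g=\pm2^{-d}\partial_1\cdots\partial_d\tilde F$ has the stated properties. The bound on $\gamma(A)$ follows by translating $g$ and restricting it to $\mathbb X$. ∎

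## B Proof of the Upper Bound

Let $N\ge d$ be an integer. At the end we take $N=K_0d^5$ with a large absolute constant $K_0$. All constants in $O(\cdot)$ are independent of $d$ and $N$. Put

$$
\Gamma=8dN^5,\qquad R=16d\,\Gamma^2,\qquad D=R^4,\qquad L=d!,\qquad W=R^2L^{d+1},
$$

$$
\tau_k=200^{-d}\,W^{k-d}\quad(0\le k\le d),\qquad \eta=\frac{\tau_0}{WD}.
$$

Then $\Gamma,R,D=N^{O(1)}$, $\tau_0\le1/R$ and $\log(1/\eta)=O(d^3\log N)$. We write $\langle x\rangle$ for the distance from $x$ to the nearest integer, and we often use $\langle nx\rangle\le n\langle x\rangle$ for positive integers $n$.

Section B.1 solves a search problem for a common side length. Section B.2 represents the questions of this search by measures. Section B.3 combines the two.

### B.1 Searching for a Side Length

Each index $i\le d$ has an unknown real frequency $\xi$, and is of one of two known kinds.

- A *rough* index comes with a known $s_i\in(0,\eta]$ and the promise $\langle\xi s_i\rangle>\tau_d/\Gamma$.
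- A *smooth* index comes with the promise $|\xi|\le2N/\eta$. For such an index we put $s_i=\eta$.

A *test* is a function

$$
\rho(\xi)=t^{-1}\max_{l\le p}\langle\xi u_l-\varphi\rangle ,
$$

with $p\le d$ lengths $u_l>0$, a phase $\varphi\in\mathbb R$ and a *tolerance* $t\in(0,1]$. Its *reach* is $\max_lu_l/t$.

A *question* about an index is a list of tests. An answer either names one of the tests or is "none". Naming $\rho$ is *false* for $\xi$ if $\rho(\xi)\ge1$. The answer "none" is false for $\xi$ if one test has value at most $1/\Gamma$ and all the others have value at least $1$. An answer that is not false is *valid*. The definitions give:

$(\ast)$ If at most one test has value below $1$ and the answer is valid, then every test that is not named has value above $1/\Gamma$.

For a single test we call the answers "yes" and "no". If valid, they certify $\rho(\xi)<1$ and $\rho(\xi)>1/\Gamma$, respectively. If a sequence of $m$ tests has a known yes at one end and a known no at the other, then bisection finds two neighbors with opposite answers in $O(\log m)$ questions. This needs no monotonicity.

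**Lemma B.1.** *There is a deterministic strategy with the following properties, whatever answers it receives.*

1. *It asks $O(\log N)$ questions about each index. At most three of them contain more than one test, and these contain at most $d^2$ tests.*
2. *Every test has reach at most $1/R$ and tolerance $t$ with $\log(1/t)=O(d^3\log N)$.*
3. *It outputs a number $h\in[1/(2D),1/D]$. If $\xi$ satisfies the promise of an index and all answers about this index are valid for $\xi$, then $\xi h\notin\mathbb Z\setminus\{0\}$.*

*Proof.* Whenever we discuss an index, $\xi$ denotes a number as in part 3. The choices made by the strategy depend only on the answers.

**The digit procedure.** We use the following procedure twice. It is given $h_0>0$ and a finite list of positive lengths $u_k$. Each participating index has a level $k$, a positive integer $r$ and a tolerance $t$, which satisfy

$$
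\langle nr\xi u_k\rangle\ge2t\quad(1\le n\le d),
\qquad
d\sum_{l<k}\langle r\xi u_l\rangle\le\frac t{2\Gamma}.\tag{2}
$$

The procedure chooses digits $n_k\in\{0,\dots,d\}$ in decreasing order of $k$. At level $k$ put $b=h_0+\sum_{l>k}n_lu_l$. For each index of this level, ask the question with the $d+1$ tests

$$
t^{-1}\langle r\xi(b+nu_k)\rangle,\qquad 0\le n\le d .
$$

There are at most $d$ indices, so we can choose a digit $n_k$ that none of the answers names.

By the first condition in (2), at most one test in each question has value below $1$. By $(\ast)$, $\langle r\xi(b+n_ku_k)\rangle>t/\Gamma$. By the second condition, the remaining digits change this quantity by at most $t/(2\Gamma)$. Hence

$$
\Bigl\langle r\xi\Bigl(h_0+\sum_kn_ku_k\Bigr)\Bigr\rangle>\frac t{2\Gamma}.\tag{3}
$$

**Stage 1: a short length for all rough indices.** For a rough index, consider the tests

$$
\tau_k^{-1}\max_{l\le k}\langle\xi s_l\rangle,\qquad 1\le k\le d .
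$$

The promise gives a no at $k=d$, and we regard $k=0$ as a yes. Bisection finds $k\ge1$ with a yes at $k-1$ and a no at $k$. Since $\tau_k/\Gamma\ge\tau_{k-1}$, this gives

$$
\langle\xi s_l\rangle<\tau_{k-1}\quad(l<k),\qquad\langle\xi s_k\rangle>\tau_k/\Gamma .
$$

Give the index level $k$, with $r=L^{k-1}$ and $t=\tau_k/(2\Gamma L)$. Run the digit procedure on the rough indices with $h_0=\eta$ and $u_l=s_l/L^l$ for $1\le l\le d$.

Condition (2) holds. Every $n\le d$ divides $L$, so

$$
\langle nr\xi u_k\rangle=\langle n\xi s_k/L\rangle\ge\langle\xi s_k\rangle/L>2t .
$$

Also

$$
d\sum_{l<k}\langle L^{k-1-l}\xi s_l\rangle\le d^2L^d\tau_{k-1}=\frac{d^2\tau_k}{R^2L}\le\frac t{2\Gamma}.
$$

The output is a number $u\in[\eta,2d^2\eta]$. By (3), every rough index satisfies

$$
\langle\xi u\rangle>\frac{\tau_k}{4\Gamma^2L^k}\ge\tau_0\ge Du .
$$

The tests of this stage have lengths at most $2d^2L^d\eta$ and tolerances at least $\tau_0$. Their reach is therefore at most $1/D$.

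**Stage 2: a long length for all indices.** Put $v=u/(RL)$, so that $Dv\le\tau_0\le1/R$. For a rough index and $1\le n\le d$ we have $\langle n\xi v\rangle\ge\langle\xi u\rangle/(RL)>Dv$.

For a smooth index the promise gives $|d\xi v|\le4Nd^3/(RL)\le1/2$. Ask the test $\langle\xi v\rangle/(Dv)$. A yes certifies $|\xi|<D$; we then call the index *slow* and ask nothing further about it. A no certifies $|\xi v|>Dv/\Gamma$. Thus every index that is not slow satisfies

$$
\langle n\xi v\rangle>Dv/\Gamma\qquad(1\le n\le d).\tag{4}
$$

We will run the digit procedure on these indices with $h_0=1/(2D)$ and the lengths $u_k=R^kv$, for all $k\ge0$ with $R^kv\le1/(RD)$. To assign a level to an index, ask the question with the tests $2d^2\langle\xi v-\varphi\rangle$, where $\varphi$ runs over the distinct fractions in $[0,1)$ with denominator at most $d$. These fractions are at least $d^{-2}$ apart modulo $1$, so $(\ast)$ applies. The two possible outcomes correspond to the minor and major arcs of the circle method.

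*The answer is "none".* Then $\langle n\xi v\rangle>1/(2d^2\Gamma)$ for $1\le n\le d$. Take $k=0$, $r=1$ and $t=1/(4d^2\Gamma)$. Condition (2) holds, since its sum is empty.

*The answer names a fraction with denominator $r$.* Then $y=\langle r\xi v\rangle$ satisfies $y<1/(2d)$. Apply bisection to the tests $y/\sigma$, where $\sigma$ runs through $Dv,2Dv,4Dv,\dots$ up to the first value that is at least $1/2$. The first is a no by (4), and the last is a yes. There are $O(d^3\log N)$ values, so $O(\log N)$ questions give a $\sigma\ge Dv$ with

$$
\sigma/\Gamma<y<2\sigma .
$$

Let $k$ be the largest non-negative integer with $R^k\sigma\le1/R$, or $k=0$ if there is none. Then $u_k$ belongs to our list and $R^k\sigma>R^{-2}$. Put $t=R^k\sigma/(2\Gamma)$.

For $n\le d$ we have $nR^ky\le1/2$. This follows from $y<1/(2d)$ if $k=0$, and from $R^ky<2/R$ if $k\ge1$. Hence

$$
\langle nr\xi u_k\rangle=nR^ky>2t,
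\qquad
d\sum_{l<k}\langle r\xi u_l\rangle\le4dR^{k-1}\sigma=\frac t{2\Gamma},
$$

which is (2).

The digit procedure now returns $h$ with

$$
\frac1{2D}\le h\le\frac1{2D}+\frac{2d}{RD}\le\frac1D .
$$

For a slow index, $|\xi h|<1$. For any other index, (3) shows that $r\xi h$ is not an integer, and so neither is $\xi h$. This proves part 3.

The digit tests of this stage have lengths at most $d/D$ and tolerances at least $1/(2\Gamma R^2)$. Their reach is at most $R^3/D=1/R$. The other tests of this stage have reach at most $d/D$ and tolerance at least $Dv$. This proves part 2. The only questions with several tests are the two digit questions and the question about fractions, which gives part 1. ∎

### B.2 One-Sided Filters

For a complex measure $\omega$ on $\mathbb R$, let $\|\omega\|$ be its total variation norm and $\hat\omega(\xi)=\int e^{2\pi\mathrm i\xi x}\,d\omega(x)$.

The next lemma represents a test by a measure on the positive half-line. This restriction on the support lets us treat boxes that touch the boundary of $\mathbb X$. The auxiliary polynomial in the proof is a variant of those in Borwein et al. (1999) and Špalek (2008).

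**Lemma B.2.** *Let $\rho$ be a test with tolerance $t$ and reach at most $1/R$. There is a complex measure $\Phi$, supported on at most $(\Gamma/t)^d$ points of $[0,1/N]$, such that $\|\Phi\|\le4$ and*

$$
|\hat\Phi(\xi)|\le4\cdot2^{-N}\ \text{ if }\rho(\xi)\ge1,
\qquad
|1-\hat\Phi(\xi)|\le4\cdot2^{-N}\ \text{ if }\rho(\xi)\le1/\Gamma .
$$

*If $\rho(\xi)=\langle\xi s\rangle/t$, then also $\|(\delta_s-\delta_0)*\Phi\|\le8t$.*

*Proof.* For $1\le k\le N$ let $c_k=\prod_{j\le N,\,j\ne k}j^4/(j^4-k^4)$. Splitting $j^4-k^4=(j^2-k^2)(j^2+k^2)$ gives

$$
|c_k|=\frac{2\,N!^2}{(N-k)!\,(N+k)!}\prod_{j\ne k}\frac{j^2}{j^2+k^2}\le2\cdot2^{-(k-1)},
$$

so $\sum_k|c_k|\le4$. By Lagrange interpolation, $\sum_kc_kf(k^4)=f(0)$ for every polynomial $f$ of degree less than $N$. Therefore $\Pi(z)=1-\sum_kc_kz^{k^4}$ has a zero of order at least $N$ at $z=1$. On the closed unit disc $|\Pi^{(N)}|\le4N^{4N}$, and Taylor's formula gives

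$$
|\Pi(z)|\le4\bigl(N^4|1-z|\bigr)^N\qquad(|z|\le1).\tag{5}
$$

Let $q=\lceil1/t\rceil$ and define

$$
S_l=\frac1q\sum_{j=0}^{q-1}e^{-2\pi\mathrm ij\varphi}\delta_{ju_l},\qquad
G=(S_1*\dots*S_p)^{*N},\qquad
\Phi=\sum_{k=1}^Nc_k\,G^{*k^4}.
$$

Then $\|G\|\le1$ and $\|\Phi\|\le4$. The atoms of $\Phi$ lie at points $\sum_lm_lu_l$ with integers $0\le m_l\le N^5(q-1)$. There are at most $(\Gamma/t)^d$ such points, and they lie in $[0,dN^5/R]\subseteq[0,1/N]$.

With $\beta_l=\langle\xi u_l-\varphi\rangle$, we have

$$
|\hat S_l(\xi)|\le\frac t{2\beta_l},\qquad|1-\hat S_l(\xi)|\le\frac{\pi\beta_l}t .
$$

If $\rho(\xi)\ge1$, the first bound gives $|\hat G(\xi)|\le2^{-N}$, and hence the bound on $\hat\Phi$. If $\rho(\xi)\le1/\Gamma$, the second gives $|1-\hat G(\xi)|\le\pi dN/\Gamma\le1/(2N^4)$. We then apply (5) to $1-\hat\Phi=\Pi(\hat G)$.

For the last claim, every power of $G$ contains the factor $S_1$, and $(\delta_s-\delta_0)*S_1=(\delta_{qs}-\delta_0)/q$ has norm at most $2t$. ∎

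Consider now a question with $m$ tests and corresponding measures $\Phi_1,\dots,\Phi_m$. To the answer that names the $l$-th test we assign the measure $\Phi_l$ and the *weight* $4$. To "none" we assign $\delta_0-\sum_l\Phi_l$ and the weight $4m+1$. Lemma B.2 gives three facts.

- The measures of all answers sum to $\delta_0$, and their weights sum to at most $9m$.
- The norm of each measure is at most its weight.
- If an answer is false for $\xi$, then the Fourier transform of its measure at $\xi$ has modulus at most $2^{-N}$ times its weight.

### B.3 Proof of Proposition 2.2

Let $\nu$ be a finite signed measure on $\mathbb X$ with $\|\nu\|_{\mathcal C}\le1$. Let $M<\infty$ be the supremum of $|\nu(A)|$ over all boxes $A\subseteq\mathbb X$. Put $F(x)=\nu(\prod_i[0,x_i))$, so that $|F|\le M$ on $\mathbb X$. We will show that

$$
\Bigl|\int F\,d\bigotimes_i(\delta_{b_i}-\delta_{a_i})\Bigr|\le N^{O(d)}+2^{-d-1}M
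\qquad(0\le a_i\le b_i\le2/3).\tag{6}
$$

This suffices. The left side is $|\nu(\prod_i[a_i,b_i))|$, and every box in $[0,1/2]^d$ is a pointwise limit of such boxes. Reflections of the coordinates preserve $M$ and $\|\nu\|_{\mathcal C}$, so the same bound holds for boxes in each of the $2^d$ corner cubes of side $1/2$. Splitting an arbitrary box among these gives $M\le2^dN^{O(d)}+M/2$. With $N=K_0d^5$ this yields $M\le d^{Kd}$.

**Step 1: smooth and rough factors.** Let $U$ be the uniform distribution on $[0,\eta/(2N)]$, and let $V$ have law $U^{*(N+1)}$. Then $0<V\le\eta$ almost surely, and

$$
\delta_b-\delta_a=(\delta_b-\delta_a)*U^{*(N+1)}+E(\delta_{a+V}-\delta_a)-E(\delta_{b+V}-\delta_b).
$$

Use this identity in each coordinate. The measure in (6) becomes a signed sum of $3^d$ averages of product measures. In each product, the $i$-th factor is either the *smooth* factor

$$
\omega_i^0=(\delta_{b_i}-\delta_{a_i})*U^{*(N+1)},
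$$

or has the form $\delta_{x_i+s_i}-\delta_{x_i}$ with $0\le x_i\le2/3$ and $0<s_i\le\eta$. It is enough to bound the integral of $F$ against each product by $N^{O(d)}+6^{-d}M/2$.

Replace each factor of the second form by the *rough* factor

$$
\omega_i^0=(\delta_{x_i+s_i}-\delta_{x_i})*(\delta_0-\Phi),
$$

where $\Phi$ belongs to the test $\langle\xi s_i\rangle/\tau_d$. By Lemma B.2, this changes the factor by at most $8\tau_d$ in norm. All factors have norm at most $3$, so the integral changes by at most

$$
8d\,3^{d-1}\tau_dM\le6^{-d}M/4 .
$$

The factors are negligible at frequencies that violate the promises of Section B.1. At such a frequency $\xi$,

$$
|\hat\omega_i^0(\xi)|\le8\cdot2^{-N}\ \text{ (rough)},
\qquad
|\hat\omega_i^0(\xi)|\le2\cdot2^{-N}|\hat U(\xi)|\ \text{ (smooth)}.\tag{7}
$$

The first bound comes from Lemma B.2, and the second from $|\hat U(\xi)|\le2N/(\pi\eta|\xi|)$.

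**Step 2: splitting along the strategy.** Run the strategy of Lemma B.1 with these rough and smooth indices. A *leaf* is a complete sequence of answers. For a leaf, let $\omega_i$ be the convolution of $\omega_i^0$ with the measures of all answers about index $i$, and let $w_i$ be the product of their weights.

The first fact at the end of Section B.2, induction over the tree of answers, and part 1 of Lemma B.1 give

$$
\bigotimes_i\omega_i^0=\sum_{\text{leaves}}\ \bigotimes_i\omega_i,
\qquad
\sum_{\text{leaves}}\ \prod_iw_i\le N^{O(d)}.\tag{8}
$$

Each $\omega_i$ has total mass zero and norm at most $3w_i$. It is supported in $[0,\,2/3+\eta+O(N^{-1}\log N)]$, which lies in $[0,1]$ when $K_0$ is large.

**Step 3: reduction modulo $h$.** Fix a leaf, and let $h$ be the output of the strategy. Let $\bar\omega_i$ be the image of $\omega_i$ under the map $x\mapsto x\bmod h\in[0,h)$. As a measure on the circle $\mathbb R/h\mathbb Z$, it has Fourier coefficients $\hat\omega_i(j/h)$, $j\in\mathbb Z$. We claim that

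$$
\|\bar\omega_i\|\le\zeta w_i,\qquad\text{where }\ \zeta=2^{-N}\exp\bigl(O(d^4\log^2N)\bigr).\tag{9}
$$

The coefficient with $j=0$ vanishes. For $j\ne0$, part 3 of Lemma B.1 shows that $\xi=j/h$ either violates the promise of index $i$ or makes an answer about $i$ false. In the first case we use (7), and in the second the last fact of Section B.2.

For a rough index this gives $|\hat\omega_i(j/h)|\le8\cdot2^{-N}w_i$ for all $j$. By Lemmas B.1 and B.2, $\bar\omega_i$ is supported on $Z\le\exp(O(d^4\log^2N))$ points. The sum of the squared moduli of its atoms is the limit of the averages of $|\hat\omega_i(j/h)|^2$ over $|j|\le T$ as $T\to\infty$. By Cauchy–Schwarz, $\|\bar\omega_i\|\le8\sqrt Z\,2^{-N}w_i$.

For a smooth index we get $|\hat\omega_i(j/h)|\le2\cdot2^{-N}w_i|\hat U(j/h)|$. By Cauchy–Schwarz and Parseval's identity,

$$
\|\bar\omega_i\|\le\Bigl(\sum_{j\ne0}|\hat\omega_i(j/h)|^2\Bigr)^{1/2}\le\frac{4N}{\eta}\,2^{-N}w_i .
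$$

This proves (9).

**Step 4: the remainder consists of cubes.** For $x\in[0,1]$,

$$
\delta_x-\delta_{x\bmod h}=(\delta_h-\delta_0)*\sum_{j=1}^{\lfloor x/h\rfloor}\delta_{x-jh}.
$$

Integrating against $\omega_i$ gives $\omega_i-\bar\omega_i=(\delta_h-\delta_0)*\kappa_i$, where $\kappa_i$ is supported in $[0,1-h]$ and $\|\kappa_i\|\le3w_i/h\le6Dw_i$. A half-open cube in $\mathbb X$ is an increasing union of members of $\mathcal C$, so its $\nu$-measure is at most $1$ in absolute value. Therefore

$$
\Bigl|\int F\,d\bigotimes_i(\omega_i-\bar\omega_i)\Bigr|
=\Bigl|\int\nu\bigl([x,x+h\mathbf 1)\bigr)\,d\Bigl(\bigotimes_i\kappa_i\Bigr)(x)\Bigr|
\le(6D)^d\prod_iw_i .
$$

Now replace the factors $\omega_i-\bar\omega_i$ by $\omega_i$, one at a time. Both have norm at most $6w_i$, so (9) gives

$$
\Bigl|\int F\,d\bigotimes_i\omega_i\Bigr|\le\bigl((6D)^d+d\,6^d\zeta M\bigr)\prod_iw_i .
$$

Summing over the leaves with (8),

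$$
\Bigl|\int F\,d\bigotimes_i\omega_i^0\Bigr|\le N^{O(d)}+2^{-N}\exp\bigl(O(d^4\log^2N)\bigr)M .
$$

For $N=K_0d^5$, the ratio $d^4\log^2N/N$ tends to zero as $K_0\to\infty$, uniformly in $d$. So for a large absolute constant $K_0$ the last term is at most $6^{-d}M/4$. Together with Step 1 this proves (6). ∎

## C Remaining Proofs

**Proof of Corollary 2.1.** Choose $a_i\in(0,1/4)$ with pairwise irrational ratios. The cubes $[1/2,3/4]^d$ and $\prod_i[1/4+a_i,1/2+a_i]$ intersect in a box with side lengths $a_i$. The first claim follows from Propositions 2.1 and 2.2. The second follows from $\chi_{A\cup B}=\chi_A+\chi_B-\chi_{A\cap B}$. ∎

**Proof of Proposition 2.3.** The endpoints of the $m$ cubes cut each axis into at most $4m+1$ points and intervals. Their products partition $\mathbb X$ into at most $(4m+1)^d$ boxes, and every set in the σ-algebra is a union of some of them. Proposition 2.2 gives the upper bound.

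Corollary 2.1 gives $\gamma_{d,m}\ge\lambda_d\ge\frac13(d/(2e))^d$. For a second lower bound, let $k=\lfloor m/d\rfloor$ and choose $1/2=t_0<\dots<t_k\le2/3$. For $i\le d$ and $1\le j\le k$, take the cube whose $i$-th side is $[t_j,t_j+1/3]$ and whose other sides are $[1/3,2/3]$. These at most $m$ cubes separate the points of the grid $\{t_0,\dots,t_k\}^d$.

The measure $\nu=\bigl(\sum_{j=0}^k(-1)^j\delta_{t_j}\bigr)^{\otimes d}$ has absolute value at most $1$ on every box. The union of the atoms that carry positive mass has measure at least $(k+1)^d/2$. Hence $\gamma_{d,m}\ge\frac12(m/d)^d$. The geometric mean of the two lower bounds, with weights $2/3$ and $1/3$, is at least $\frac13(dm/(4e^2))^{d/3}$, and $4e^2<30$. ∎

**Proof of Proposition 3.1.** Put $\nu=Q-P$. For Borel sets $A,B$ with $P(B)>0$,

$$
P(B)\bigl(Q(A|B)-P(A|B)\bigr)=\nu(A\cap B)-Q(A|B)\,\nu(B).\tag{10}
$$

This also holds if $Q(B)=0$. Proposition 2.2 now gives the upper bound.

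For the lower bound, fix $a_i\in(0,1)$ with pairwise irrational ratios and let $g$ be as in Proposition 2.1. Put $h=n^{-\alpha/d}$ and $c=\frac12\mathbf 1$. For large $n$ the cubes

$$
B_n=c+h[0,1]^d,\qquad A_n=c+h\prod_i[a_i-1,a_i]
$$

lie in $\mathbb X$, and $A_n\cap B_n=c+h[0,a]$. Let $g_n(x)=h^{-d}g((x-c)/h)$ and $\bar g_n=\int_{\mathbb X}g_n$. Then $|\bar g_n|\le1$, because $\mathbb X$ is a cube. Let $Q_n$ have density

$$
1+\tfrac12n^{-1/2}(g_n-\bar g_n).
$$

It integrates to $1$, and it tends to $1$ uniformly since $\alpha<1/2$. For $\nu=Q_n-P$ we have $\|\nu\|_{\mathcal C}\le n^{-1/2}$ and $\nu(A_n\cap B_n)\ge\frac12(\lambda_d-1)n^{-1/2}$. Substituting these into (10) proves the claim. ∎

**Proof of Proposition 3.2.** By (10), the $\mathcal L^1(P)$-error is at most $\sum_E(|\nu(A\cap E)|+|\nu(E)|)$, where $E$ runs over the atoms of $\mathcal G$. Split the atoms into at most $(4m+1)^d$ boxes in total, as in the proof of Proposition 2.3. Their intersections with $A$ are again boxes, so Proposition 2.2 gives the upper bound.

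For the lower bound take $\mathcal G=\sigma(B_n)$, with $Q_n$, $A_n$ and $B_n$ from Proposition 3.1. The atom $B_n$ alone contributes at least $\frac12(\lambda_d-3)n^{-1/2}$ to the error, while $\|Q_n-P\|_{\mathcal C}\le n^{-1/2}$. ∎
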